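\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hR}{\widehat R}
\newcommand{\osc}{\mathrm{osc}}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{One Paper at a Time: Optimal Owner-Assisted Scoring\\ for Sequential and Multi-Criteria Review}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I study an owner whose items are reviewed one at a time (e.g., an author submitting to a journal), possibly on several criteria, with each score made final before the next item arrives. She knows the quality of her items and has a convex utility that is hidden from the designer. The Isotonic Mechanism does not apply here, since it needs all items to be ranked on a single scale in advance. I introduce the \textit{Ledger Mechanism}, which asks the owner for numerical scores and, by perturbing her later scores, pays her a proper scoring rule in her own unknown utility. For $n$ items, $d$ criteria, and any prescribed $a>0$, no adaptive strategy gains more than $n^{-a}$ over honesty, and the total squared error is at most $n^{(d+2)/(d+4)}$ up to a logarithmic factor. I prove that this exponent is optimal among all mechanisms with such incentives, whatever questions they ask. For one criterion the exponent is $3/5$, against $1/3$ for simultaneous submissions. For two or more criteria the lower bound holds even for simultaneous submissions, where a variant of the mechanism is exactly truthful. The advantage of seeing all items at once is therefore a one-dimensional phenomenon.
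\end{abstract}

\section{Introduction}

Review scores are noisy, and the person best placed to correct them, the author, has every reason to exaggerate. The Isotonic Mechanism of Su \cite{su21,su26} showed that her knowledge can be used nonetheless. She ranks her $n$ submissions, and the raw scores are projected onto the cone of vectors that respect the ranking. An honest ranking is optimal for every additive, nondecreasing, convex utility, and the total squared error falls from order $n$ to order $n^{1/3}$. The mechanism has since been extended to exponential families \cite{yan}, overlapping ownership \cite{wu}, and award selection \cite{wen}, and it has been tested at ICML \cite{icml}.

These results require that the papers be available at the same time and that quality be a single number. Both requirements often fail. Only $24.3\%$ of the authors at ICML 2023 had more than one submission \cite{rejoinder}, journals receive papers on a rolling basis, and novelty and rigor are different things. The rejoinder to the discussion of the ICML experiment \cite[Section 3]{rejoinder} welcomes evaluation along several axes, and it poses the design of a truthful mechanism for papers submitted over time as an open problem.

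The obstacles are basic. An author who compares a new paper with her earlier ones already knows how those were reviewed, and their scores can no longer be revised. Vectors of scores have no natural ranking. With money or a known utility, one could reward accurate self-assessments directly. Here the only currency is the scores themselves, whose value to the author is unknown and which must also be accurate.

In this paper, I introduce a mechanism that overcomes both obstacles. The owner states the scores that she thinks each item deserves. The mechanism keeps a \textit{ledger}, a vector field that records how her past claims near each point compared with the reviews, and it perturbs new claims along this field. An integration by parts shows that her total utility is then a sum of tangent planes to a smoothed version of her own utility function. This holds for all utility functions at once, and convexity makes the honest tangent the best one. The noise need not be exchangeable, and no prior on quality is used.

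I then prove matching lower bounds. The table lists the resulting worst-case total squared errors, where $\widetilde\Theta$ hides logarithmic factors. The three $\widetilde\Theta$ entries are new, in both directions.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & one criterion & $d\ge2$ criteria\\
\midrule
simultaneous submissions & $O(n^{1/3})$ \cite{su21,yan} & $\widetilde\Theta(n^{(d+2)/(d+4)})$\\
one item at a time & $\widetilde\Theta(n^{3/5})$ & $\widetilde\Theta(n^{(d+2)/(d+4)})$\\
\bottomrule
\end{tabular}
\end{center}
The upper bounds in the first row hold with exact truthfulness. In the second row, the gain from lying is below any prescribed power of $1/n$, though I do not show that it is zero. The lower bounds allow a gain of $n^{-7}$, so they cover both cases.

Several ingredients have a history. The tangent-plane form of proper scoring rules is classical \cite{savage}, as is paying in probabilities to neutralize unknown risk attitudes (see \cite{hossain}). Meir, Wagner, and Ben-Porat \cite{meir} use scoring rules as grades for self-reported competence when utility is linear. Linking decisions goes back to Jackson and Sonnenschein \cite{jackson}, and Frankel \cite{frankel14,frankel16} studies rankings and quotas for an agent with unknown preferences. The ledger is related to promised utility \cite{spear,blanchard}, and its suspension rule to statistical monitoring \cite{radner} and audits \cite{dai}. The new feature is that one ledger keeps its promise for every utility function simultaneously. The sequential review of \cite{zhang} addresses a different problem, in which all papers are ranked at the outset. Finally, \cite{su26,yan} show that only pairwise comparisons can be elicited when the output is a projection of the raw scores. The mechanisms below are not projections, and the lower bounds do not assume this form.

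\section{Methodology}

Fix the number of criteria $d\ge1$ and let $Q=[0,1]^d$. Item $t=1,\ldots,n$ has true score $R_t\in Q$ and receives the review
\[
y_t=R_t+z_t\in Q.
\]
In round $t$, the owner first reports $r_t\in Q$. The review then arrives, and the mechanism publishes a final score $\hR_t\in\R^d$. Superscripts denote coordinates, $e_j$ is the $j$th unit vector, $\one=(1,\ldots,1)$, and $\|\cdot\|$ is the Euclidean norm. Positive constants $c,C$ depend only on $d$ and may change from line to line. Throughout, $n$ is sufficiently large in terms of $d$.

The mechanism has a parameter $\lambda\in[\log n,\sqrt n]$. For a large constant $C_\star$, set
\begin{equation}\label{eq:param}
\delta=\Big(\frac\lambda n\Big)^{\frac1{d+4}},\qquad
\eta=\frac{\delta^2}{C_\star\lambda},\qquad
m=\Big\lceil\frac{2\cdot3^d}{\eta\delta^d}\Big\rceil\le Cn\delta^2,\qquad N=n-m.
\end{equation}
Let $\ell(s)=\e^{-s}/(1+\e^{-s})^2$ be the logistic density, and define
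\[
k_r(x)=\prod_{j=1}^d\ell\Big(\frac{x^j-r^j}{\delta}\Big),\qquad
w(x)=\exp\Big(-\min_{r\in Q}\|x-r\|_1\Big),\qquad g=3^{-d}w.
\]
Both $\delta^{-d}k_r$ and $g$ are probability densities. Write $k_t$ for $k_{r_t}$. The size of a smooth vector field $F:\R^d\to\R^d$ is measured by
\[
\|F\|_*=\sup_x\frac{\|F(x)\|_1/\delta+|\dv F(x)|}{w(x)}.
\]

\begin{tcolorbox}[boxrule=0.5pt]
The Ledger Mechanism starts from $F_0=0$. In each round $t\le N$, it collects the report $r_t$. If $\|F_{t-1}\|_*\le1$, the round is \textit{active}: $\hR_t$ is drawn from the density
\begin{equation}\label{eq:publish}
p_t=\delta^{-d}\big(k_t-\dv(k_tF_{t-1})\big),
\end{equation}
and the ledger is updated to
\begin{equation}\label{eq:update}
F_t=F_{t-1}+\eta k_t\,(y_t-r_t-F_{t-1}).
\end{equation}
Otherwise the round is \textit{suspended}: $\hR_t=0$ and $F_t=F_{t-1}$.

In each of the last $m$ rounds, $\hR_t$ is drawn from the \textit{settlement} density
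\begin{equation}\label{eq:settle}
g-\frac{\dv F_N}{m\eta\delta^d}.
\end{equation}
\end{tcolorbox}

The vector $F_t(x)$ is a moving average of the amounts by which reviews exceeded claims near $x$. To first order, \eqref{eq:publish} blurs the claim at scale $\delta$ and shifts it by this track record. Whatever remains owed in either direction is paid through lotteries on the last $m=o(n)$ items. Section~\ref{sec:ext} gives a version with no final phase.

\subsection{Optimality}

I make two assumptions.

\begin{assumption}\label{ass:util}
The owner maximizes $\E\sum_{t=1}^nU(\hR_t)$, where $U:\R^d\to\R$ is convex, Lipschitz, and nondecreasing in each coordinate. The mechanism does not know $U$.
\end{assumption}

\begin{assumption}\label{ass:info}
The owner's knowledge when she submits item $t$ is described by a filtration $\mathcal G_t$, which contains $y_1,\ldots,y_{t-1}$ and satisfies $\E[y_t\mid\mathcal G_t]=R_t$. The process $(\mathcal G_t,y_t)$ is unaffected by the reports and independent of the coins used by the owner and the mechanism.
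\end{assumption}

\begin{remark}
The true scores may be an arbitrary fixed sequence, and the owner may or may not know them in advance. The noise distribution may vary with the item and with the past. If she is unsure about an item, $R_t$ is her conditional expectation of its review.
\end{remark}

A strategy chooses $r_t$ from $\mathcal G_t$, the scores published so far, and private coins. The honest strategy is $r_t=R_t$. A mechanism is \textit{$\varepsilon$-truthful} if, for every $1$-Lipschitz $U$ as in Assumption~\ref{ass:util}, no strategy improves on honesty by more than $\varepsilon$ in total expected utility.

\begin{theorem}\label{thm:truth}
Under Assumptions~\ref{ass:util} and~\ref{ass:info}, the Ledger Mechanism is $\e^{-\lambda}$-truthful.
\end{theorem}

\begin{theorem}\label{thm:risk}
Under Assumption~\ref{ass:info} and honest reporting,
\begin{equation}\label{eq:risk}
\E\sum_{t=1}^n\|\hR_t-R_t\|^2\le C\,n^{\frac{d+2}{d+4}}\lambda^{\frac2{d+4}}.
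\end{equation}
\end{theorem}

The sum includes the settlement rounds. The corresponding worst-case error of the raw scores is of order $n$.

For the converse, let a general mechanism have arbitrary message spaces, a randomized scoring rule, and a designated honest strategy that does not depend on $U$. All rules are measurable. In a \textit{simultaneous} mechanism, the owner sends one message based on the profile $R=(R_1,\ldots,R_n)$ before any review, and all scores may depend on all reviews. In a \textit{sequential} mechanism, the honest message in round $t$ depends on $R_1,\ldots,R_t$ and past play, and $\hR_t$ depends on the messages and reviews up to round $t$.

\begin{theorem}\label{thm:lower}
Consider any $n^{-7}$-truthful mechanism. If $d=1$, assume that it is sequential. If $d\ge2$, it may be sequential or simultaneous. Then there are a fixed profile $R$ and independent reviews $y_t\in\{0,1\}^d$ with means $R_t$ for which honest play gives
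\[
\E\sum_{t=1}^n\|\hR_t-R_t\|^2\ge c\,n^{\frac{d+2}{d+4}}/(\log n)^9.
\]
\end{theorem}

Taking $\lambda=7\log n$ shows that the Ledger Mechanism is optimal up to logarithmic factors.

\begin{remark}
The proof uses a single family of review distributions, which the mechanism is allowed to know. For $d=1$ these are Bernoulli distributions with means in $[1/4,3/4]$. For the same reviews, the Isotonic Mechanism is truthful and has error $O(n^{1/3})$ \cite[Theorems 1 and 4]{yan}. The gap between $1/3$ and $3/5$ is thus due to timing alone.
\end{remark}

\subsection{Proofs of Theorems~\ref{thm:truth} and~\ref{thm:risk}}\label{sec:upper}

Since $|\ell'|,|\ell''|\le\ell$ and $\ell(s)\le\e^{-|s|}$, every $r\in Q$ satisfies
\begin{equation}\label{eq:kernel}
k_r\le w^{1/\delta}\le w\le1,\qquad |\partial^\alpha k_r|\le\delta^{-|\alpha|}k_r\quad(|\alpha|\le2).
\end{equation}
In an active round, \eqref{eq:update} gives
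\begin{equation}\label{eq:div}
\dv F_t=(1-\eta k_t)\dv F_{t-1}+\eta\nabla k_t\cdot(y_t-r_t-F_{t-1}).
\end{equation}

\begin{lemma}\label{lm:valid}
Under any strategy, $\|F_t\|_*\le2$ for all $t$. The functions \eqref{eq:publish} and \eqref{eq:settle} are probability densities, bounded by $2\delta^{-d}k_t$ and $2g$, respectively.
\end{lemma}

\begin{proof}
The ledger changes only if $\|F_{t-1}\|_*\le1$. In that case \eqref{eq:update}, \eqref{eq:kernel}, and \eqref{eq:div} give $\|F_t\|_*\le1+C\eta/\delta\le2$, and also
\[
|\dv(k_tF_{t-1})|\le k_t\big(\|F_{t-1}\|_1/\delta+|\dv F_{t-1}|\big)\le k_t.
\]
Similarly, $|\dv F_N|\le2w\le m\eta\delta^dg$. Both divergences integrate to zero because the fields decay exponentially.
\end{proof}

\begin{lemma}\label{lm:solvent}
Suppose that the reports always satisfy $\|r_t-R_t\|\le\delta^2$. Then the probability that some round is suspended is at most $p:=n^{-6}\e^{-\lambda}$. This remains true if the ledger is run for $n^2$ rounds.
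\end{lemma}

\begin{proof}
With the sum and product restricted to active rounds,
\[
F_t=\sum_{s\le t}\eta k_s(y_s-r_s)\prod_{s<u\le t}(1-\eta k_u).
\]
For $t\le n^2$, it follows from \eqref{eq:kernel} that $h_t:=\|F_t\|_1/\delta+|\dv F_t|$ is $Cn^8$-Lipschitz and at most $Cn^8\max_sk_s$. Outside $[-1,2]^d$ we have $k_s\le\e^{1-1/\delta}w$. As $1/\delta\ge n^{1/(2d+8)}$, this gives $h_t\le w$ there.

Fix $x\in[-1,2]^d$. Put $\alpha_t=\eta k_t(x)$ in active rounds and $\alpha_t=0$ otherwise, so that $\alpha_t\in[0,\eta]$ is determined before $y_t$ is drawn. For a sequence $\xi$, define
\[
M_0(\xi)=0,\qquad M_t(\xi)=(1-\alpha_t)M_{t-1}(\xi)+\alpha_t\xi_t.
\]
Thus $M_t(\xi)$ is a convex combination of $0,\xi_1,\ldots,\xi_t$. If the $\xi_t$ are real martingale differences bounded by $b$, Hoeffding's lemma and convexity of the exponential give
\[
\E[\e^{\theta M_t}\mid\text{past}]\le\exp\big((1-\alpha_t)\theta M_{t-1}+\alpha_t\,\eta\theta^2b^2/2\big)\le\e^{\theta M_{t-1}}+\e^{\eta\theta^2b^2/2}.
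\]
Iterating and optimizing over $\theta$ yields
\begin{equation}\label{eq:tail}
\P(|M_t|>v)\le2(t+1)\exp\big(-v^2/(2\eta b^2)\big).
\end{equation}
Let $\beta_t=\nabla\log k_t(x)$, so that $\|\beta_t\|_\infty\le1/\delta$. By \eqref{eq:update} and \eqref{eq:div},
\[
F_t(x)=M_t(z)+M_t(R-r),\qquad
\dv F_t(x)=M_t(\beta\cdot z)+M_t\big(\beta\cdot(R-r-F_{\bullet-1}(x))\big).
\]
Let $c_0=\e^{-d}/10$. By \eqref{eq:tail} and $\delta^2/\eta=C_\star\lambda$, the bounds $\|M_t(z)\|_1\le c_0\delta$ and $|M_t(\beta\cdot z)|\le c_0$ hold for all $t\le n^2$, except with probability $Cn^4\e^{-cC_\star\lambda}$. Here $c$ does not depend on $C_\star$. Since $\|R_t-r_t\|_1\le c_0\delta$, these bounds imply $\|F_t(x)\|_1\le2c_0\delta$ and $|\dv F_t(x)|\le4c_0$.

Take a union bound over a grid of mesh $n^{-9}$ and use the Lipschitz bound. Except with probability $Cn^{9d+4}\e^{-cC_\star\lambda}$, we obtain $h_t\le7c_0\le w$ on $[-1,2]^d$ for all $t$. Because $\lambda\ge\log n$, this probability is at most $p$ when $C_\star$ is large.
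\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:truth}]
Let $U_\delta(r)=\delta^{-d}\int Uk_r$. This function is convex and differentiable, with $\nabla U_\delta(r)=\delta^{-d}\int k_r\nabla U$, and $U_\delta\ge U$ by Jensen's inequality. Define the tangent score and the value of the ledger by
\[
L_t(U)=U_\delta(r_t)+\nabla U_\delta(r_t)\cdot(y_t-r_t),\qquad
\Phi_t=\frac1{\eta\delta^d}\int\nabla U\cdot F_t.
\]
In an active round, $k_tF_{t-1}=k_t(y_t-r_t)-(F_t-F_{t-1})/\eta$. Integration by parts therefore gives
\begin{equation}\label{eq:account}
\int Up_t=U_\delta(r_t)+\delta^{-d}\int\nabla U\cdot k_tF_{t-1}=L_t(U)-(\Phi_t-\Phi_{t-1}).
\end{equation}
Likewise, each settlement round is worth $\int Ug+\Phi_N/m$. The ledger terms telescope, so under any strategy
\begin{equation}\label{eq:total}
\E\sum_{t=1}^nU(\hR_t)=m\int Ug+\E\sum_{t\le N}\big(1_{\{t\text{ active}\}}L_t(U)+1_{\{t\text{ suspended}\}}U(0)\big).
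\end{equation}
Both $r_t$ and the status of round $t$ are determined before $y_t$ is drawn. The conditional mean of $L_t(U)$ is
\[
U_\delta(r_t)+\nabla U_\delta(r_t)\cdot(R_t-r_t)\le U_\delta(R_t),
\]
with equality if $r_t=R_t$. Also, $U(0)\le U(R_t)\le U_\delta(R_t)\le U(0)+C$. Hence no strategy earns more than $m\int Ug+\E\sum_{t\le N}U_\delta(R_t)$. By Lemma~\ref{lm:solvent}, honesty falls short of this amount by at most $Cnp\le\e^{-\lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
By Lemma~\ref{lm:valid}, an active round contributes at most $C\delta^2$ and a settlement round at most $C$. Suspended rounds contribute at most $dnp$ in total. By \eqref{eq:param}, the sum is at most $Cn\delta^2$, which is \eqref{eq:risk}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The proof rests on the following idea. Truthfulness forces the collection of published scores to respond to review noise as strongly as it responds to true quality. In a region of the score space that contains few items, such a response at a fine scale requires moving other items there from far away.

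For $\|r-\frac12\one\|_\infty\le1/(4d)$, let an item of quality $r$ receive an independent review with distribution
\[
P_r(y)=2^{-d}\big(1+4\langle r-\tfrac12\one,\,y-\tfrac12\one\rangle\big),\qquad y\in\{0,1\}^d.
\]
This distribution has mean $r$, is affine in $r$, and satisfies $P_r(y)\ge2^{-d-1}$. Translate and dilate the score space so that this cube of qualities becomes $\Omega=[-5,5]^d$. The error and the permitted gain from lying change by constant factors. The variables
\[
S_t=\partial_{r^1}\log P_r(y_t)\big|_{r=R_t}
\]
are bounded, independent, and of mean zero given $R$.

Let $n\Delta^2$ be the supremum over $R\in\Omega^n$ of the expected total squared error under honest play. In this subsection only, set
\[
\delta=(n\log^2n)^{-1/(d+4)}.
\]
It suffices to prove that $\Delta\ge c\delta/\log^4n$, so assume $\Delta\le\delta$. In particular, $\E(\sum_t\|\hR_t\|)^2\le Cn^2$ for every profile.

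I use the prior density $\varrho(\theta)\propto\exp(-1/(1-\theta^2))$ on $(-1,1)$, and write $\sigma=-\varrho'/\varrho$. Then $\E[\sigma(\theta)f(\theta)]=\E f'(\theta)$ for smooth $f$, and $\E\exp\sqrt{|\sigma(\theta)|/2}\le C$. Suppose that $Z$ is the largest absolute value of at most $n^C$ variables, each satisfying $\E\exp(c\sqrt{|\cdot|})\le C$. A union bound gives $\E(Z-C\log^2n)_+^2\le n^{-4}$, and so
\begin{equation}\label{eq:max}
\E[ZY]\le C\big(\log^2n\cdot\E Y+1/n\big)\quad\text{whenever }Y\ge0\text{ and }\E Y^2\le Cn^2.
\end{equation}

The first lemma is an envelope argument (cf.~\cite{milgrom}). It says that additive statistics of the published scores obey the identity behind the van Trees inequality \cite{gill}, as though the mechanism had never seen the owner's messages.

\begin{lemma}\label{lm:ibp}
Fix a profile in $\Omega^n$ and a set $I$ of items. Let $\E_s$ denote expectation under honest play when the first coordinate of every item in $I$ is changed to $s$, and put $S_I=\sum_{i\in I}S_i$. Let $V(x,s)$ be smooth and vanish for $s\notin[0,1]$, with all partial derivatives of order at most two bounded by $Cn(1+\|x\|)^{-3}$. Then
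\[
\bigg|\int\E_s\sum_t\Big(V(\hR_t,s)S_I+\partial_sV(\hR_t,s)\Big)\,ds\bigg|\le\frac Cn.
\]
\end{lemma}

\begin{proof}
Write $G_f(s)=\E_s\sum_tf(\hR_t)$, $a_f(s)=\E_s[S_I\sum_tf(\hR_t)]$, and $V_s=V(\cdot,s)$. The function $q(x)=\sqrt{1+\|x\|^2}+2\sum_jx^j$ has partial derivatives in $[1,3]$ and Hessian at least $(1+\|x\|)^{-3}$ times the identity. For a suitable $M=Cn$, both functions $U=q\pm V_s/M$ are therefore nondecreasing, convex, and $C$-Lipschitz.

Let $h=n^{-5}$. An owner with parameter $s\pm h$ can behave as if her parameter were $s$. The resulting play has likelihood ratio $\prod_{i\in I}(1\pm hS_i)=1\pm hS_I+O(n^2h^2)$ with respect to honest play at $s$. Truthfulness gives, for both choices of $U$,
\[
G_U(s\pm h)-G_U(s)\mp ha_U(s)\ge-C(n^{-7}+n^3h^2)\ge-Cn^{-7}.
\]
Combining these four inequalities yields
\[
\big|G_{V_s}(s+h)-G_{V_s}(s-h)-2ha_{V_s}(s)\big|\le M\big(G_q(s+h)+G_q(s-h)-2G_q(s)+Cn^{-7}\big).
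\]
Integrate against a fixed smooth $\chi\ge0$ that equals $1$ on $[0,1]$ and is supported in $[-1,2]$. On the right, move the second difference onto $\chi$ and use $|G_q|\le Cn$. The result is at most $CM(nh^2+n^{-7})\le Cn^{-6}$. On the left, a change of variables gives
\[
\int\frac{G_{V_s}(s+h)-G_{V_s}(s-h)}{2h}\,ds=-\int G_{\partial_sV_s}(s)\,ds+O(n^2h).
\]
Dividing the integrated inequality by $2h$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $d=1$]
Let $K=\lfloor1/(4\delta)\rfloor$ and $x_k=(4k-2)\delta$ for $1\le k\le K$. Divide time into $\lfloor n/n_0\rfloor$ epochs of length $n_0=K\lceil n\delta^3\rceil\asymp n\delta^2$, each consisting of $K$ equal groups. In each epoch, give all items of group $k$ the quality $x_k+\delta\theta_k$, with $\theta_k\sim\varrho$ drawn independently across groups and epochs. Leftover items at the end have quality $-5$.

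Some epoch has expected squared error at most $2n_0\Delta^2$. Fix this epoch and change all later qualities to $-5$. Because the mechanism is sequential, the error within the epoch is unchanged.

Let $f$ be a fixed smooth function supported in $[-2,2]$ with $f(s)=s$ on $[-1,1]$. The functions $f_k(x)=\delta f((x-x_k)/\delta)$ have nonoverlapping supports in $[0,1]$. Let $I_k$ be group $k$ of the chosen epoch, with parameter $\theta_k$, and put
\[
\xi_k=\sigma(\theta_k)-\delta S_{I_k},\qquad \Psi=\sum_k\xi_kf_k,\qquad Z=\max_k|\xi_k|.
\]
Apply Lemma~\ref{lm:ibp} to $I_k$ with $V(x,s)=f_k(x)\varrho((s-x_k)/\delta)$, average over the other qualities, and sum over $k$. This gives
\begin{equation}\label{eq:zero}
\Big|\E\sum_t\Psi(\hR_t)\Big|\le CK/n\le C.
\end{equation}
Since $\delta^2|I_k|\le1$, Hoeffding's inequality shows that \eqref{eq:max} applies to $Z$. Now split the sum in \eqref{eq:zero} into three parts.

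Scores published before the epoch are independent of the $\xi_k$, which have mean zero. They contribute nothing.

Within the epoch, $\E\Psi(R_t)=\delta\E[\theta_k\xi_k]=\delta$ for $t\in I_k$. The function $\Psi$ is $CZ$-Lipschitz, and the expected sum of $|\hR_t-R_t|$ over the epoch is at most $\sqrt2n_0\Delta$. These rounds contribute at least $n_0\delta-Cn_0\Delta\log^2n-C$.

After the epoch, $|\Psi(\hR_t)|\le C\delta Z1_{\{\hR_t\ge0\}}$ and $R_t=-5$. The expected number of these rounds with $\hR_t\ge0$ is at most $n\Delta^2$, and $\delta n\Delta^2\le Cn_0\Delta$. They contribute at most $Cn_0\Delta\log^2n+C$ in absolute value.

Thus $n_0\delta\le Cn_0\Delta\log^2n+C$. Since $n_0\delta\to\infty$, we conclude that $\Delta\ge c\delta/\log^2n$.
\end{proof}

Now let $d\ge2$. Timing is no longer available to isolate a small set of items, so I place a sparse region inside a crowded one. Accuracy determines how the mechanism responds to an item in the crowded region. Convexity along the level sets of ridge utilities then carries this response into the sparse region, where it conflicts with Lemma~\ref{lm:ibp}.

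Let $B=[0,1]^d$, let $A$ be the closure of $\Omega\setminus B$, and fix $r_0\in\Omega\setminus B$. The set $A$ is a union of unit cubes. Put $J=\lceil2\log_2n\rceil$. Let $(b_k)$ list the functions
\[
1_E(r)\,\big(2^j(r-r_E)\big)^\alpha,
\]
where $0\le j\le J$, $E\subset A$ is a half-open dyadic cube with side $2^{-j}$ and center $r_E$, and $|\alpha|\le d$. There are at most $n^C$ such functions, and $\sum_k|b_k|\le C\log n$.

Draw independent $\theta_k\sim\varrho$. Given $\theta$, draw the $R_t$ independently from the distribution that has
\[
\text{density }\delta^2\text{ on }B,\qquad
\text{density }\tfrac14 10^{-d}+a\sum_k\theta_kb_k\text{ on }A,\qquad
\text{and its remaining mass at }r_0.
\]
Here $a=c/\log n$ is small enough that the density on $A$ lies in $[0,\frac1210^{-d}]$. Let $\E_{i,r}$ denote expectation under honest play when the profile is drawn in this way and $R_i$ is then overwritten by $r$. Define the linear operators
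\[
Tf(r)=\frac1n\sum_{i=1}^n\E_{i,r}\sum_{t=1}^nf(\hR_t),\qquad
Df(r)=\big(Tf(r)-Tf(r_0)\big)-\big(f(r)-f(r_0)\big).
\]
Thus $D$ compares the response of the published scores with that of the true scores when one item moves from $r_0$ to $r$. It annihilates constants. For a kernel $\Gamma(x,r)$, write
\[
\langle D,\Gamma\rangle=\int D[\Gamma(\cdot,r)](r)\,dr.
\]
The next lemma uses accuracy only. Its proof employs the standard piecewise polynomial multiresolution \cite{alpert}.

\begin{lemma}\label{lm:crowd}
Let $\Gamma$ be smooth and vanish for $r\notin A$. Suppose that $\|\nabla_r\Gamma\|\le C(1+\|x\|)$ and
\begin{equation}\label{eq:symbol}
\|\partial_r^\alpha\nabla_x\Gamma(x,r)\|\le C\big(1+\|x-r\|^{-|\alpha|}\big)\qquad(|\alpha|\le d+1).
\end{equation}
Then $|\langle D,\Gamma\rangle|\le C(\Delta\log^4n+1/n)$.
\end{lemma}

\begin{proof}
Let $\Pi_j$, acting on the variable $r$, be the $L^2(A)$ projection onto functions that are polynomials of degree at most $d$ on each dyadic cube of side $2^{-j}$. Set $\Pi_{-1}=0$. On each cube, these projections are uniformly bounded in the supremum norm. Expanding each $(\Pi_j-\Pi_{j-1})\Gamma$ in the level-$j$ functions gives
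\[
\Pi_J\Gamma(x,r)=\sum_kf_k(x)b_k(r).
\]
Suppose that $b_k$ belongs to a cube of level $j\ge1$ with parent $E'$. Then $\|\nabla f_k(x)\|$ is at most a constant times the uniform distance on $E'$ from $\nabla_x\Gamma(x,\cdot)$ to polynomials of degree at most $d$. By \eqref{eq:symbol} and Taylor's theorem,
\[
\|\nabla f_k(x)\|\le C\min\big\{1,\;2^{-j(d+1)}\big(1+\operatorname{dist}(x,E')^{-d-1}\big)\big\}.
\]
These bounds sum to at most $C$ over each level. Level $0$ also contributes at most $C$. Hence $\sum_k\|\nabla f_k(x)\|\le C\log n$ for all $x$.

For a Lipschitz $f$, the quantity $\E[\sum_t(f(\hR_t)-f(R_t))\mid\theta]$ is a polynomial in $\theta$. Differentiate the product distribution of the $R_i$ with respect to $\theta_k$, average over $\theta$, and integrate by parts. This gives
\[
an\int b_k\,Df=\E\Big[\sigma(\theta_k)\sum_t\big(f(\hR_t)-f(R_t)\big)\Big].
\]
Take $f=f_k$ and sum over $k$. The function $\sum_k\sigma(\theta_k)f_k$ is $(CZ\log n)$-Lipschitz, where $Z=\max_k|\sigma(\theta_k)|$. Since $\E\sum_t\|\hR_t-R_t\|\le n\Delta$, inequality \eqref{eq:max} gives the asserted bound for $\langle D,\Pi_J\Gamma\rangle$.

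Finally, $|\Gamma-\Pi_J\Gamma|\le Cn^{-2}(1+\|x\|)$, while $|Df(r)|\le Cn\sup_x|f(x)|/(1+\|x\|)$. The remainder therefore contributes at most $C/n$.
\end{proof}

The following lemma transfers this estimate to the sparse region. It is the only step that needs $d\ge2$.

\begin{lemma}\label{lm:transfer}
Fix smooth nonnegative functions $\zeta$ and $\omega$, supported in $B$ and $[1,2]^d$, respectively. Let $\varphi:\R\to\R$ be smooth, nondecreasing, convex, and $1$-Lipschitz, and put
\[
\Gamma(x,r)=\zeta(r)\int\varphi\big(v\cdot(x-r)\big)\,\omega(v)\,dv.
\]
Then $|\langle D,\Gamma\rangle|\le C(\Delta\log^4n+1/n)$, where $C$ may depend on $\zeta$ and $\omega$ but not on $\varphi$.
\end{lemma}

\begin{proof}
We may assume $\varphi(0)=0$. Let $u(v)=e_1-(v^1/v^2)e_2$, which is orthogonal to $v$. For $j\in\{-1,0,1,2\}$, put
\[
\Gamma_j(x,r)=\int\varphi\big(v\cdot(x-r)\big)\,\zeta\big(r-ju(v)\big)\,\omega(v)\,dv,\qquad \tau_j=\langle D,\Gamma_j\rangle.
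\]
The ridge function $U_{v,r}(x)=\varphi(v\cdot(x-r))$ is a $C$-Lipschitz utility satisfying Assumption~\ref{ass:util}. It is constant in the direction $u(v)$, so a change of variables gives
\[
\tau_j=\iint\zeta(r)\,\omega(v)\,DU_{v,r}\big(r+ju(v)\big)\,dv\,dr.
\]
All points $r+ju(v)$ that occur here lie in $\Omega$.

Since $P_r=\frac12(P_{r+u}+P_{r-u})$, the honest payoff with $R_i=r$ is the average of the payoffs that owners with $R_i=r\pm u$ obtain by pretending that $R_i=r$. Truthfulness thus gives
\[
TU(r+u)+TU(r-u)-2TU(r)\ge-Cn^{-7}
\]
for every $C$-Lipschitz utility $U$, whenever $r\pm u\in\Omega$. If $U$ is constant in the direction $u$, the same holds with $D$ in place of $T$. Consequently,
\begin{equation}\label{eq:sandwich}
2\tau_1-\tau_2-Cn^{-7}\le\tau_0\le\tfrac12(\tau_{-1}+\tau_1)+Cn^{-7}.
\end{equation}

It remains to check that Lemma~\ref{lm:crowd} applies to $\Gamma_j$ for $j\ne0$. This kernel vanishes for $r\notin A$ because the first coordinate of $u(v)$ is $1$, and the bound on $\nabla_r\Gamma_j$ is immediate. Each component of $\nabla_x\Gamma_j$ has the form $\int\varphi'(v\cdot z)\kappa(v,r)\,dv$, where $z=x-r$ and $\kappa$ is a fixed smooth function of compact support. Integration by parts in $v$ gives
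\[
\partial_{z^i}\int\varphi'(v\cdot z)\,\kappa\,dv=-\frac z{\|z\|^2}\cdot\int\varphi'(v\cdot z)\,\nabla_v(v^i\kappa)\,dv.
\]
By iteration, a derivative of order $l$ in $z$ is a finite sum of integrals of the same form, each multiplied by a smooth function of $z\neq0$ that is homogeneous of degree $-l$. Derivatives in the second argument of $\kappa$ preserve the form. Since $|\varphi'|\le1$, this proves \eqref{eq:symbol}. Lemma~\ref{lm:crowd} now bounds $\tau_{-1},\tau_1,\tau_2$, and \eqref{eq:sandwich} bounds $\tau_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $d\ge2$]
Fix smooth probability densities $\zeta$ and $\omega$ supported in $[\frac13,\frac23]^d$ and $[1,2]^d$. Define
\[
\phi(s)=c_1\int\sin(\rho s)\varrho(\rho-2)\,d\rho,\qquad H(z)=\int\phi(v\cdot z)\,\omega(v)\,dv,
\]
where $c_1>0$ is chosen so that $\partial_1H(0)=1$. The function $\phi$ is Schwartz. So is $H$, being a weighted integral over $\rho\in[1,3]$ of dilates of the sine transform of $\omega$. Put
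\[
V(x,r)=\delta\,\zeta(r)\,H\Big(\frac{x-r}\delta\Big),\qquad \Gamma=-\partial_{r^1}V.
\]
I estimate $\langle D,\Gamma\rangle$ in two ways.

First, with $\phi_1(s)=\delta\phi'(s/\delta)$ and $\phi_2(s)=\delta\phi(s/\delta)$,
\[
\Gamma(x,r)=\frac{\zeta(r)}\delta\int\phi_1\big(v\cdot(x-r)\big)v^1\omega(v)\,dv-\partial_1\zeta(r)\int\phi_2\big(v\cdot(x-r)\big)\omega(v)\,dv.
\]
Adding $C(s+\sqrt{\delta^2+s^2})$ to $\phi_1$ or $\phi_2$ makes it convex, with derivative tending to $0$ at $-\infty$. Each $\phi_i$ is thus a difference of smooth, nondecreasing, convex, $C$-Lipschitz functions. Also, $\partial_1\zeta$ is a difference of two fixed smooth nonnegative functions supported in $B$. Lemma~\ref{lm:transfer} therefore gives
\begin{equation}\label{eq:small}
|\langle D,\Gamma\rangle|\le C\delta^{-1}(\Delta\log^4n+1/n).
\end{equation}

Second, apply Lemma~\ref{lm:ibp} with $I=\{i\}$ and $s=r^1$. Integrate over the other coordinates of $r$, and average over the other items and over $i$. Whatever the value of $\theta$, the quality $R_i$ has density $\delta^2$ on $B$. Hence
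\begin{equation}\label{eq:response}
\int T[\Gamma(\cdot,r)](r)\,dr=\frac1{n\delta^2}\E\sum_t\Psi(\hR_t)+O(1/n),\qquad\text{where }\Psi(x)=\sum_iV(x,R_i)S_i.
\end{equation}
Given $\theta$, the summands of $\Psi(x)$ are independent, centered, and bounded by $C\delta$. Their total variance is at most $Cn\delta^{d+4}=C/\log^2n$. Bernstein's inequality gives
\[
\P\big(|\Psi(x)|>(\log n)^{-1/4}\big)\le2\exp\big(-c(\log n)^{3/2}\big).
\]
Let $B'=[\frac16,\frac56]^d$. Both $\Psi$ and its gradient are always bounded by $Cn$. A union bound over a grid shows that $\sup_{B'}|\Psi|\le2(\log n)^{-1/4}$, except with probability at most $n^{-2}$. Outside $B'$, the rapid decay of $H$ gives $|\Psi|\le1/n$.

If $\hR_t\in B'$, then either $R_t\in B$ or $\|\hR_t-R_t\|\ge1/6$. The expected number of such $t$ is at most $n\delta^2+36n\Delta^2\le37n\delta^2$. It follows that
\[
\Big|\E\sum_t\Psi(\hR_t)\Big|\le Cn\delta^2(\log n)^{-1/4}+C,
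\]
so both sides of \eqref{eq:response} tend to zero.

For every $x$ we have $\int\Gamma(x,r)\,dr=0$, so the terms involving $r_0$ drop out of $\langle D,\Gamma\rangle$. Moreover, $\int\Gamma(r,r)\,dr=\partial_1H(0)\int\zeta=1$. Thus $\langle D,\Gamma\rangle=-1+o(1)$. Comparison with \eqref{eq:small} gives $\Delta\ge c\delta/\log^4n$.
\end{proof}

\section{Extensions}\label{sec:ext}

This section strengthens the incentives and removes the need to know when the last item arrives. The parameters are again those of \eqref{eq:param}.

\smallskip
\noindent{\bf Exact truthfulness and best responses.}
Theorem~\ref{thm:truth} allows a negligible gain from lying, and one may worry that an owner pursuing this gain would ruin the scores. A small modification rules this out. It also eliminates the gain altogether unless she reacts to the outcomes of earlier rounds.

\begin{theorem}\label{thm:exact}
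There is a sequential mechanism that collects reports on the first $N=n-m-2$ items, satisfies Theorems~\ref{thm:truth} and~\ref{thm:risk}, and has the following properties for every nonconstant $U$ as in Assumption~\ref{ass:util}.
\begin{enumerate}
\item[(a)] For every fixed profile $R$, honesty is strictly better than every other fixed sequence of reports.
\item[(b)] Every adaptive strategy that earns at least as much as honesty satisfies $\E\sum_{t\le N}\|r_t-R_t\|^2\le\e^{-\lambda}$ and the error bound \eqref{eq:risk}.
\end{enumerate}
\end{theorem}

By part (a), the mechanism is exactly truthful for simultaneous submissions. With Theorem~\ref{thm:lower}, this determines the optimal exponent for exactly truthful simultaneous mechanisms for every $d\ge2$.

\begin{proof}
Replace each review by $\tilde y_t=\frac12\one\pm d\,e_j$, where $j$ is uniform and the sign is positive with probability $(1+2y_t^j)/4$. Given the past, $\tilde y_t$ has mean $R_t$. Its conditional distribution is an affine function of $R_t$ alone, with all $2d$ probabilities at least $1/(4d)$. Run the Ledger Mechanism on these surrogate reviews for $N$ rounds, followed by $m$ settlement rounds. Section~\ref{sec:upper} used only the boundedness and conditional means of the reviews, so it applies with a larger $C_\star$. Two items remain to be scored.

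Let $\gamma$ be the equal mixture of $g$ and the point mass at $0$. The reports $r=(r_t)_{t\le N}$ and the surrogates determine a signed measure $\Lambda$ of total mass zero through
\[
\Lambda(U)=\sum_{t\le N\text{ suspended}}\big(L_t(U)-U(0)\big),
\]
where $L_t$ now uses $\tilde y_t$. The functional $L_t$ has density $\delta^{-d}(k_t-\nabla k_t\cdot(\tilde y_t-r_t))$, so \eqref{eq:kernel} gives $|\Lambda|\le Cn^2\gamma$.

For fixed $r,R\in Q^N$, let $\bar\Lambda(r,R)$ be the expectation of $\Lambda$ when the surrogates are independent with means $R_t$. Suppose that $\|R-r\|_1\le1$. Then the probability of each surrogate sequence under $R$, and its first and second partial derivatives in $R$, are bounded in absolute value by $C$ times its probability under $r$. Since $\Lambda=0$ unless a suspension occurs, Lemma~\ref{lm:solvent} gives
\begin{equation}\label{eq:Lambda}
|\partial_R^\alpha\bar\Lambda(r,R)|\le Cn^2p\,\gamma\qquad(|\alpha|\le2,\ \|R-r\|_1\le1).
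\end{equation}
Hence the signed measure
\[
\nu=\bar\Lambda(r,r)+\sum_{t\le N}\nabla_{R_t}\bar\Lambda(r,r)\cdot(\tilde y_t-r_t)
\]
has mass zero and satisfies $|\nu|\le Cn^3p\,\gamma\le\gamma$. Draw $\hR_{n-1}$ from $\gamma+\nu$. For the last item, draw $\xi\sim\gamma$ and publish $\pm\|\xi\|_\infty\one$, taking the negative sign with probability $\sum_{t\le N}\|\tilde y_t-r_t\|^2/(C_0n)$, where $C_0=d(d+1)^2$. These two items add at most $C$ to the error, so Theorem~\ref{thm:risk} persists.

Put $\osc=\E[U(\|\xi\|_\infty\one)-U(-\|\xi\|_\infty\one)]$. By monotonicity, $\osc\ge\int|U-U(0)|\,d\gamma>0$. For any strategy, let $W=\E\sum_{t\le N}\|r_t-R_t\|^2$. By \eqref{eq:total}, its expected utility is a constant independent of the strategy plus
\begin{equation}\label{eq:modified}
\E\Big[\sum_{t\le N}L_t(U)-\Lambda(U)+\nu(U)\Big]-\frac{\osc\cdot W}{C_0n}.
\end{equation}
The proof of Theorem~\ref{thm:truth} shows that $\E[\sum_tL_t(U)-\Lambda(U)]\le\E\sum_tU_\delta(R_t)$. Honesty misses this bound by $\E\Lambda(U)\le Cn^2p\cdot\osc$. The gain over honesty is therefore at most
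\begin{equation}\label{eq:gain}
\osc\cdot\big(Cn^3p-W/(C_0n)\big).
\end{equation}
Since $\osc\le C$ for $1$-Lipschitz $U$, Theorem~\ref{thm:truth} persists.

For (a), fix $r\ne R$. If $\|R-r\|_1>1$, then $W>1/(dn)$ and \eqref{eq:gain} is negative. Otherwise, note that $\E\nu$ is the first-order Taylor polynomial of $\bar\Lambda(r,\cdot)$ at $r$, evaluated at $R$. By \eqref{eq:Lambda},
\[
|\E[\nu(U)-\Lambda(U)]|\le Cn^2p\,\|R-r\|_1^2\cdot\osc\le Cn^3p\,W\cdot\osc.
\]
The left side vanishes under honesty, which also maximizes $\E\sum_tL_t(U)$. By \eqref{eq:modified}, the gain is at most $\osc\cdot W\,(Cn^3p-1/(C_0n))<0$.

For (b), \eqref{eq:gain} gives $W\le Cn^4p=Cn^{-2}\e^{-\lambda}$. By Markov's inequality, some report has $\|r_t-R_t\|>\delta^2$ with probability at most $W/\delta^4\le1/n$. Couple the strategy with one that turns honest just before the first such report. Lemma~\ref{lm:solvent} then bounds the probability of a suspension by $p+1/n$. As in the proof of Theorem~\ref{thm:risk}, the error is at most $Cn\delta^2+2W+dn(p+1/n)\le Cn\delta^2$.
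\end{proof}

\noindent{\bf A career of unknown length.}
Suppose that after each round the owner stops submitting with probability $1/n$, independently of everything else. The settlement can then be spread evenly over time. Update the ledger in every round as before. With probability $\rho=m/(n-1+m)$, draw $\hR_t$ from \eqref{eq:settle} with $F_{t-1}$ in place of $F_N$. Otherwise publish as in an active or suspended round.

\begin{proposition}
This stationary mechanism is $\e^{-\lambda}$-truthful. Under honest reporting, each of the first $n^2$ items, if submitted, has expected squared error at most $C(\lambda/n)^{2/(d+4)}$.
\end{proposition}

\begin{proof}
Round $t$ takes place with probability $\beta^{t-1}$, where $\beta=1-1/n$. The sequence $\Phi_t$ is bounded and starts at $\Phi_0=0$. By \eqref{eq:account}, the ledger terms in the owner's utility sum to
\[
\sum_{t\ge1}\beta^{t-1}\Big(\frac\rho m\Phi_{t-1}-(1-\rho)(\Phi_t-\Phi_{t-1})\Big)=\Big(\frac\rho m-\frac{1-\rho}{n-1}\Big)\sum_{t\ge1}\beta^{t-1}\Phi_{t-1}=0.
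\]
The remaining terms are treated as in Theorem~\ref{thm:truth}. By Lemma~\ref{lm:solvent}, the gain from lying is at most $Cn(p+\beta^{n^2})\le\e^{-\lambda}$. The error of an item $t\le n^2$ is at most $C(\delta^2+\rho+p)\le C\delta^2$.
\end{proof}

\section{Discussion}

Owner-assisted scoring does not require simultaneous submissions or a one-dimensional notion of quality. Because utility is additive, the owner cares only about the overall distribution of her published scores, and this distribution can carry a scoring rule while most individual scores remain accurate. Theorem~\ref{thm:lower} shows that the cost of doing so is unavoidable up to logarithmic factors. It also explains what is special about the Isotonic Mechanism. On a line, a mechanism can smooth little where items are dense and more where they are sparse. With two criteria, an item can move between dense and sparse regions along a level set of a utility function, and truthfulness ties the two regions together.

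Several questions remain. First, I do not know whether the optimal sequential rate can be attained with a gain of exactly zero against owners who react to earlier reviews. Second, the lower bound for $d\ge2$ uses review distributions that are affine in quality. It applies to any mechanism that must handle all bounded unbiased reviews, but a mechanism tailored to Gaussian noise of known variance might do better. Third, the results are asymptotic, and the lotteries give a vanishing fraction of items uninformative scores. The Ledger Mechanism should therefore be read as establishing what is achievable, and a design for short publication records would need further work. Finally, I have retained the single owner and the convex utility of \cite{su21}.

{\small
\begin{thebibliography}{99}

\bibitem{alpert} B.~K. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. \textit{SIAM Journal on Mathematical Analysis}, 24:246--262, 1993.

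\bibitem{blanchard} M.~Blanchard and P.~Jaillet. Near-optimal mechanisms for resource allocation without monetary transfers. arXiv:2408.10066, 2024.

\bibitem{dai} Y.~Dai, M.~Blanchard, and P.~Jaillet. Non-monetary mechanism design without priors: Achieving efficiency via adaptive costly audits. arXiv:2502.08412, 2025.

\bibitem{frankel14} A.~Frankel. Aligned delegation. \textit{American Economic Review}, 104:66--83, 2014.

\bibitem{frankel16} A.~Frankel. Discounted quotas. \textit{Journal of Economic Theory}, 166:396--444, 2016.

\bibitem{gill} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \textit{Bernoulli}, 1:59--79, 1995.

\bibitem{hossain} T.~Hossain and R.~Okui. The binarized scoring rule. \textit{Review of Economic Studies}, 80:984--1001, 2013.

\bibitem{jackson} M.~O. Jackson and H.~F. Sonnenschein. Overcoming incentive constraints by linking decisions. \textit{Econometrica}, 75:241--257, 2007.

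\bibitem{meir} R.~Meir, J.~Wagner, and O.~Ben-Porat. Truthful reporting of competence with minimal verification. In \textit{AAMAS}, 2026. arXiv:2602.14076.

\bibitem{milgrom} P.~Milgrom and I.~Segal. Envelope theorems for arbitrary choice sets. \textit{Econometrica}, 70:583--601, 2002.

\bibitem{radner} R.~Radner. Repeated principal-agent games with discounting. \textit{Econometrica}, 53:1173--1198, 1985.

\bibitem{savage} L.~J. Savage. Elicitation of personal probabilities and expectations. \textit{Journal of the American Statistical Association}, 66:783--801, 1971.

\bibitem{spear} S.~E. Spear and S.~Srivastava. On repeated moral hazard with discounting. \textit{Review of Economic Studies}, 54:599--617, 1987.

\bibitem{icml} B.~Su, J.~Zhang, N.~Collina, Y.~Yan, D.~Li, K.~Cho, J.~Fan, A.~Roth, and W.~Su. The ICML 2023 ranking experiment: Examining author self-assessment in ML/AI peer review. \textit{Journal of the American Statistical Association}, 2025.

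\bibitem{rejoinder} B.~Su, J.~Zhang, N.~Collina, Y.~Yan, D.~Li, K.~Cho, J.~Fan, A.~Roth, and W.~Su. Rejoinder: The ICML 2023 ranking experiment. arXiv:2605.25172, 2026.

\bibitem{su21} W.~J. Su. You are the best reviewer of your own papers: An owner-assisted scoring mechanism. In \textit{NeurIPS}, 2021. arXiv:2110.14802.

\bibitem{su26} W.~Su. You are the best reviewer of your own papers: The isotonic mechanism. \textit{Operations Research}, 74:804--824, 2026.

\bibitem{wen} G.~G. Wen, B.~Su, N.~Collina, Z.~Deng, and W.~Su. Recommending best paper awards for ML/AI conferences via the isotonic mechanism. arXiv:2601.15249, 2026.

\bibitem{wu} J.~Wu, H.~Xu, Y.~Guo, and W.~J. Su. An isotonic mechanism for overlapping ownership. arXiv:2306.11154, 2023.

\bibitem{yan} Y.~Yan, W.~J. Su, and J.~Fan. Isotonic mechanism for exponential family estimation in machine learning peer review. \textit{Journal of the Royal Statistical Society, Series B}, 87:1422--1456, 2025. arXiv:2304.11160.

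\bibitem{zhang} Y.~Zhang, G.~Schoenebeck, and W.~Su. Eliciting honest information from authors using sequential review. arXiv:2311.14619, 2023.

\end{thebibliography}
}

\end{document}
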